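# On-line selection among experts that start cold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose among $n$ on-line strategies when only one can run at a time and a newly started strategy does not at first show its true loss. A *startup curve* bounds the distortion that remains after a given number of rounds. For losses in $[0,1]$ and a known horizon $T\ge n$, we determine, up to factors polylogarithmic in $T$, what expected regret can be guaranteed when this curve is unknown. Every algorithm is matched, on all curves at once, by a member of an explicit one-parameter family.

One member has the optimal regret $O(\sqrt{nT})$ against oblivious adversaries. Without being told $d$, it also has the nearly optimal policy regret $\tilde O((nd)^{1/3}T^{2/3})$ against adversaries of any memory $1\le d\le (T/n)^{1/4}$. The exponent $1/4$ cannot be raised. We also give the corresponding trade-off when only the benchmark strategy is assumed to warm up, and we prove that startup costs are strictly harder than switching costs.

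## 1 Motivation

Suppose a cache manager has several eviction policies but can afford to run only one. When it tries a new policy, that policy needs time to collect statistics. During this time it performs badly, and its performance says little about how it would have done had it been running all along.

Burch raised this problem in his thesis proposal [Bur99, Section 4.2]. He noted that a switching cost captures the poor performance but not the misleading information, and he asked what can be proved about the problem itself.

If we know how long startup lasts, we can run each policy in much longer batches. But the duration depends on the workload, and we cannot read it off, because we never see the cold and warm losses side by side. Short batches may pay the startup cost forever and overlook a slow starter. Long batches waste time when there is no startup effect.

This paper finds the price of not knowing. Up to logarithmic factors, the algorithm designer has only one decision to make: how much regret $R$ to accept when there is no startup effect. That number determines the best guarantee for every startup curve, and a single algorithm attains all of these guarantees.

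## 2 Background

### 2.1 Problem statement

There are $n$ experts and $T$ rounds, where $2\le n\le T$ and both are known. In round $t$ we follow an expert $x_t$. We then pay and observe a loss $y_t\in[0,1]$, and we see nothing else. The *environment* produces $y_t$ from $x_1,\dots,x_t$ by an arbitrary rule. It may use randomness and hidden state, but it does not see our coins.

Let $\ell_t(i)$ be the expected loss in round $t$ if expert $i$ is followed from round 1. Our *regret to $i$* is $\mathbf E\sum_t (y_t-\ell_t(i))$. Our *regret* is the maximum of this over $i$, also known as policy regret [ADT12].

To measure the startup effect, fix a round $t_0$ and any history before it, including the hidden state. Suppose expert $i$ is followed from $t_0$ on, and set
$$e_u=\bigl|\mathbf E[y_{t_0+u}\mid\text{history}]-\ell_{t_0+u}(i)\bigr|,$$
with $e_u=0$ past the horizon.

A *curve* is a nonincreasing function $\gamma:\{0,1,\dots\}\to[0,1]$, taken to vanish from $T$ on. Expert $i$ *obeys* $\gamma$ if, for every $t_0$ and every history,
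$$\frac1{a+1}\sum_{u=a}^{2a}e_u\le\gamma(a)\qquad\text{for all }a\ge0. \tag{1}$$
This holds in particular if $e_u\le\gamma(u)$ for all $u$. The environment obeys $\gamma$ if all its experts do.

Write $\Gamma(b)=\sum_{a<b}\gamma(a)$. Applying (1) at $a=0,1,3,7,\dots$ and using monotonicity gives
$$\sum_{u<b}e_u\le 2\Gamma(b). \tag{2}$$

The definition covers several familiar cases.

- **Oblivious losses** obey $\gamma=0$.
- **Memory $d$.** If $y_t$ is a function of $t$ and $x_{t-d},\dots,x_t$, take $\gamma(a)=1$ for $a<d$ and $0$ afterward. A switching fee included in the loss has memory 1.
- **Mixing time $d$.** Suppose the experts are policies in a Markov decision process with obliviously chosen losses, and each halves total variation distance in $d$ steps. Take $\gamma(a)=2^{-\lfloor a/d\rfloor}$.
- **Budget $d$.** Suppose $\sum_u e_u\le d$ always, so each start has a total cost of $d$ that may be spread out arbitrarily. Take $\gamma(a)=\min\{1,d/(a+1)\}$.

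All constants hidden by asymptotic notation are absolute. A tilde hides powers of $\log T$.

### 2.2 Previous work

For oblivious losses, every algorithm has worst-case regret at least $\sqrt{nT}/20$ [ACFS02]. We use the matching upper bound as a subroutine.

**Fact 1 ([AB09]; see [BC12])** *For each $N$ there is a bandit algorithm, called the* learner, *with the following guarantee. Suppose loss vectors $f_1,\dots,f_N\in[0,1]^n$ are chosen adaptively, each without seeing the learner's current draw $j_r$. Then for every fixed $i$,*
$$\mathbf E\sum_r\bigl(f_r(j_r)-f_r(i)\bigr)\le2\sqrt{2nN}.$$
*Each draw comes from a distribution determined by the learner's earlier draws and observations.*

The guarantee also holds up to a stopping time, since the remaining vectors can be set to zero.

For switching costs, Burch announced regret of order $T^{2/3}$ [Bur99]. Dekel, Ding, Koren, and Peres matched this up to a logarithm [DDKP14]. They also showed that an algorithm with $O(\sqrt T)$ regret can be forced to switch $\tilde\Omega(T)$ times. Gan showed that the exact order, for fixed $n$ and unit cost, is $(T/\log T)^{2/3}$ [Gan26].

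The closest earlier work is by Arora, Dekel, and Tewari [ADT12]. They run a learner in batches of length $B$, which against memory $d$ gives regret $O(\sqrt{nBT}+dT/B)$. This is $O((nd)^{1/3}T^{2/3})$ when $d$ is known. Their tuning for unknown $d$ gives a bound linear in $d$, and one of order $T^{2/3}$ even for oblivious losses. Earlier, de Farias and Megiddo studied reactive environments using phases of growing length [dFM06]. Coşa and Eliáš combine task-system heuristics under bandit access with a known observation delay [CE25].

We borrow several ideas. Our wealth update is Prod [CMS07], used asymmetrically as in [EKMW08, SNL14]. Using negative regret to pay for depriving a subroutine of feedback goes back to [ALNS17]. Our main lower bound uses the noise process of [DDKP14]. Regret trade-offs of a similar form appear for other bandit problems in [Lat15, Had19].

## 3 Results

### 3.1 The optimal trade-off

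For $\sqrt{nT}\le R\le T$, define
$$G(\gamma,R)=\min_{\tau\in\{0,1,\dots\}}\left[\,T\gamma(\tau)+\frac{n\tau T}{R}+\bigl(n\Gamma(\tau)\bigr)^{1/3}T^{2/3}\right].$$
Think of $\tau$ as how long we wait before trusting an expert's losses. The first term is the distortion that remains. The second reflects how rarely we can afford to wait that long. The third comes from the startup costs themselves. Note that $G(0,R)=0$.

**Theorem 1** *Given only $n$, $T$, and $R\in[\sqrt{nT},T]$, the algorithm* Takeover *has regret*
$$O\bigl(R+G(\gamma,R)\log^3T\bigr)$$
*for every curve $\gamma$ and every environment obeying $\gamma$.*

**Theorem 2** *Take any algorithm. Let $R_\gamma$ be its worst-case regret over environments obeying $\gamma$, and let $R=\max\{R_0,\sqrt{nT}\}$. Then for every curve $\gamma$,*
$$R_\gamma=\Omega\bigl(R+\min\{T,G(\gamma,R)\}/\log^3T\bigr).$$

**Remark.** Together the theorems say that, for any algorithm, there is one value of $R$ at which the worst-case regret of Takeover is at most $O(\log^6T)$ times that algorithm's on every curve.

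The table gives the optimal regret per round, up to logarithmic factors and capped at 1. Here $M=T/n$, $d\ge1$, and $\alpha>0$ is fixed. The last row is Theorem 4.

| Startup effect | Effect known | Keeping regret $\tilde O(\sqrt{nT})$ when $\gamma=0$ |
|---|---|---|
| none | $M^{-1/2}$ | $M^{-1/2}$ |
| memory $d$, or curve $2^{-\lfloor a/d\rfloor}$ | $(d/M)^{1/3}$ | $(d/M)^{1/3}+dM^{-1/2}$ |
| curve $(a+1)^{-\alpha}$ | $M^{-\min\{1/3,\ \alpha/(1+2\alpha)\}}$ | $M^{-\min\{1/3,\ \alpha/(2+2\alpha)\}}$ |
| budget $d$ | $(d/M)^{1/3}$ | $d^{1/2}M^{-1/4}$ |

Thus $R=\sqrt{nT}$ is nearly optimal for all memories $0\le d\le M^{1/4}$ at once. Likewise $R=n^{1/3}T^{2/3}$ is nearly optimal for all $1\le d\le M^{1/2}$. By Theorem 2 and its proof, neither exponent can be raised.

### 3.2 The algorithm

The algorithm has levels $0,\dots,K$, each running a learner on batches four times as long as the level below. A high level tolerates long startups, but its regret is too large for us to use it much. So it trains on short probes and bets a small probability on beating the lower levels. It displaces them only when its winnings cover the regret it might incur afterward.

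Set
$$s_0=\Bigl\lceil \frac{R^2}{nT}\Bigr\rceil,\qquad P_k=4^ks_0,\qquad \Delta_k=\sqrt{nP_k/T}=2^k\Delta_0 .$$
Then $R\le\Delta_0T\le\sqrt2R$. Let $K$ be the least $k$ with $\Delta_k\ge1$, and let $\Lambda=O(\log T)$ be the least power of two exceeding $K$. Set
$$s_k=s_0\max\{1,2^k/\Lambda\},\qquad m_k=\frac{P_k}{s_k},\qquad \bar w=\frac1{2\Lambda},\qquad \eta_k=\frac1{100\Lambda\Delta_kT}.$$

Pad the game with rounds of zero loss so that its length $T'\le3T$ is a multiple of $P_K$. Level $k$ divides time into $N_k=T'/P_k$ *periods* of length $P_k$, and each period into $m_k$ *slots* of length $s_k$. Periods nest across levels, and so do slots.

Levels *claim* rounds. In each round we follow the expert chosen by the highest level that claims it. Level $k$ receives importance weights $\omega^k_t$ from the level above, starting from $\omega^K_t=1$.

**Algorithm** Takeover**:** *Each level is either* ruling *or* challenging. *Level 0 always rules. Level $k\ge1$ starts out challenging, with wealth $w=4^{-k}\bar w$. Each level has its own learner with horizon $N_k$.*

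*At the start of each of its periods $I$, after the higher levels have acted, level $k$ draws an expert from its learner. Write $Y=\sum_{t\in I}\omega^k_ty_t$.*

- *A ruling level claims all of $I$. At the end of $I$ it gives its learner the loss $Y/(2P_k)$.*
- *A challenging level holds a* trial *with probability $w$. It then claims all of $I$ and sets $z=X=0$.*
- *Otherwise a challenging level makes a* probe. *It picks a uniformly random slot $Q$ of $I$, and claims $Q$ and its cyclic predecessor $Q^-$ in $I$. It sets $z=1/(1-w)$ and $X=m_k\sum_{t\in Q}\omega_t^ky_t$.*

*The level passes down $\omega^{k-1}_t=0$ on the rounds it claims, and $\omega_t^{k-1}=z\,\omega^k_t$ on the others.*

*At the end of $I$, a challenging level gives its learner the loss $zX/(2P_k)$ and updates*
$$w\leftarrow w(1+\eta_kg),\qquad g=z(Y-X)-12\,b_I\Delta_kP_k .$$
*Here $b_I$ is the number of maximal intervals in $\{t\in I:\omega^k_t>0\}$. If now $w\ge\bar w$, the level* takes over: *it starts a fresh learner and rules for the rest of the game.*

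### 3.3 Analysis

We first record some properties of the schedule. When level $k$ begins $I$, the weights $\omega^k_t$ on $I$ are already determined, and they are constant on each of its slots. We have $\omega^k_t>0$ exactly when no higher level claims $t$. Both $\omega^k_t$ and $z\omega^k_t$ are at most $(1-\bar w)^{-K}\le2$, so the learners' losses lie in $[0,1]$.

An interval counted by $b_I$ starts at the beginning of $I$ or just after a slot claimed by a higher probe. Hence $b_I\le1+2(K-k)$, and
$$\sum_Ib_I\le N_k+2\sum_{k'>k}N_{k'}\le2N_k,\qquad\text{so}\qquad\sum_Ib_I\Delta_kP_k\le6\Delta_kT. \tag{3}$$

For $k\ge1$ we have $\Delta_k<2$, so $|g|\le48\Lambda P_k$. Since $P_k=\Delta_k^2T/n$ and $N_k\le3n/\Delta_k^2$,
$$|\eta_kg|\le\frac{\Delta_k}{2n}\le\frac12,\qquad\sum_I(\eta_kg)^2\le1. \tag{4}$$
In particular, wealth stays positive.

Fix an environment obeying $\gamma$ and a benchmark expert $i^*$. Define
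$$V_k=\mathbf E\sum_t\omega_t^k\bigl(y_t-\ell_t(i^*)\bigr),$$
so that our regret to $i^*$ is $V_K$. Call level $k$ *valid* if
$$\gamma(s_k)\le\Delta_k\qquad\text{and}\qquad\Gamma(P_k)\le\Delta_kP_k .$$
Level $K$ is valid. Since $\gamma(b)$ and $\Gamma(b)/b$ are nonincreasing, every level above a valid level is valid.

The next three lemmas concern one valid level $k$, whose index we mostly drop. Let $\mathcal F_I$ be everything determined just before the level draws its expert $j_I$ for period $I$. Write
$$L(i)=\sum_{t\in I}\omega_t\ell_t(i),\qquad A_I=L(j_I)-L(i^*).$$

**Lemma 1** *Conditioned on $\mathcal F_I$ and $j_I=j$, the following hold.*

*(a) Given that the level claims all of $I$ by ruling or by a trial, $|\mathbf EY-L(j)|\le4b_I\Delta P$.*

*(b) Given a probe, $|\mathbf EX-L(j)|\le8b_I\Delta P$.*

*(c) Given a probe, $\mathbf E\sum_{t\in Q\cup Q^-}\omega_t(y_t-\ell_t(i^*))\le 2A_I/m+8\Gamma(s)$.*

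**Proof.** (a) We follow $j$ throughout each of the $b_I$ intervals of positive weight. By (2) and $\omega_t\le2$, each contributes an error of at most $4\Gamma(P)\le4\Delta P$.

(b) The expectation of $X$ is the sum, over slots, of the slot's expected weighted loss given that it is chosen. If $b_I=0$, everything vanishes. Otherwise at most $b_I$ slots begin an interval of positive weight, and each contributes an error of at most $4\Gamma(s)\le4\Delta P$.

When any other slot of positive weight is chosen, we follow $j$ in that slot and in the $s$ rounds before it. By (1), its error is at most $2(s+1)\gamma(s)\le4s\Delta$. These errors total at most $4\Delta P$.

(c) Each slot is claimed with probability $2/m$, and each of the two claimed slots has error at most $4\Gamma(s)$. ■

**Lemma 2** *The sum of $A_I$ over challenging periods has expectation at most $106\Delta T$. Conditioned on the history at which the level begins to rule, the sum of $Y-L(i^*)$ over ruling periods has expectation at most $34\Delta T$.*

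**Proof.** Fix all the randomness used in a period except the learner's draw. Let $f_I(i)$ be the loss the learner would then receive if it drew $i$. This vector does not depend on the current draw, so Fact 1 applies. Multiplied by $2P$, its bound is $4P\sqrt{2nN}\le10\Delta T$.

In a challenging period, the factor $z$ cancels the probability of a probe. So $2P\,\mathbf E[f_I(i)\mid\mathcal F_I]$ is within $8b_I\Delta P$ of $L(i)$, by Lemma 1(b). We apply this to both $j_I$ and $i^*$, and (3) gives the bound $10\Delta T+96\Delta T$.

In a ruling period, $2Pf_I(j_I)=Y$. We apply Lemma 1(a) to $i^*$, and (3) gives the bound $10\Delta T+24\Delta T$. ■

The next lemma is the main step. A valid level repairs whatever the lower levels do, and yet it adds very little to their regret.

**Lemma 3** *A valid level $k\ge1$ satisfies both*
$$V_k=O(k\Lambda\Delta_kT)\qquad\text{and}\qquad V_k\le V_{k-1}+O\bigl(\Delta_kT/m_k+N_k\Gamma(s_k)\bigr).$$

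**Proof.** Consider a challenging period, and condition on $\mathcal F_I$ and $j_I$. Let $D_I$ be the expectation of $Y-L(i^*)$ given a probe. By Lemma 1(b),
$$D_I-A_I-20b_I\Delta P\ \le\ \mathbf Eg\ \le\ D_I-A_I-4b_I\Delta P. \tag{5}$$
By Lemma 1(a) and the right side of (5),
$$\mathbf E[Y-L(i^*)]\le(1-w)D_I+w(A_I+4b_I\Delta P)\le D_I-w\,\mathbf Eg. \tag{6}$$

The wealth changes by exactly $\eta wg$ in each challenging period. So the sum of the terms $wg$ is the final wealth minus the initial wealth, divided by $\eta$. Since $\bar w/\eta=50\Delta T$,
$$\mathbf E\sum_I wg\ \ge\ 50\Delta T\bigl(\Pr[\text{takeover}]-4^{-k}\bigr).$$
By Lemma 2, the ruling periods contribute at most $34\Delta T\Pr[\text{takeover}]$ to $V_k$, which these winnings cover. From here on, sums run over challenging periods. Using $4^{-k}\le1/m$, we obtain
$$V_k\le\mathbf E\sum_ID_I+50\Delta T/m. \tag{7}$$

For the first claim, note that the final wealth is below $\frac32\bar w$. By (4) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
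$$\eta\sum_Ig\le\ln\bigl(\tfrac32\cdot4^k\bigr)+1\le3k .$$
The left side of (5), Lemma 2, and (3) now give
$$\mathbf E\sum_ID_I\le3k/\eta+226\Delta T=O(k\Lambda\Delta T).$$

For the second claim, split $D_I$ between claimed and unclaimed rounds. Again $z$ cancels the probability of a probe, so Lemma 1(c) gives
$$D_I\le\mathbf E\Bigl[\sum_{t\in I}\omega_t^{k-1}\bigl(y_t-\ell_t(i^*)\bigr)\Bigm|\mathcal F_I,j_I\Bigr]+\frac{2A_I}m+8\Gamma(s). \tag{8}$$
The weights $\omega^{k-1}$ vanish in ruling periods, so the first terms sum in expectation to $V_{k-1}$. Lemma 2 bounds the sum of the second terms, and (7) completes the proof. ■

**Proof of Theorem 1.** Let $q$ be the lowest valid level. First,
$$\sum_{k=1}^K\frac{\Delta_k}{m_k}=\Delta_0\sum_{k=1}^K\max\{2^{-k},1/\Lambda\}\le2\Delta_0 .$$
Next, for $k>q$ we have $s_k\le2^{k-q}P_q$, and so $\Gamma(s_k)\le2^{k-q}\Delta_qP_q$. Hence $N_k\Gamma(s_k)\le3\cdot2^{q-k}\Delta_qT$. Summing the second bound of Lemma 3 over $k>q$ gives
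$$V_K\le V_q+O(\Delta_qT).$$

If $q=0$, Lemma 2 gives $V_0\le34\Delta_0T$, and the regret is $O(R)$.

If $q\ge1$, the first bound of Lemma 3 gives $V_K=O(\Lambda^2\Delta_qT)$. We claim that every level $k$ with $\Delta_kT\ge4\Lambda G(\gamma,R)$ is valid. Level $q-1$ is not valid, so the claim gives $\Delta_qT<8\Lambda G(\gamma,R)$, which proves the theorem.

To prove the claim, observe that
$$\Delta_kR/n\le2^k\Delta_0^2T/n=2^ks_0\le\Lambda s_k. \tag{9}$$
Let $\tau$ attain the minimum in $G$. Each of the three terms is at most $\Delta_kT/(4\Lambda)$. Therefore $\gamma(\tau)\le\Delta_k/4$, and $\tau\le s_k$ by (9), and $\Gamma(\tau)\le\Delta_k^3T/(64n)=\Delta_kP_k/64$. It follows that $\gamma(s_k)\le\Delta_k$ and $\Gamma(P_k)\le\Gamma(\tau)+P_k\gamma(\tau)\le\Delta_kP_k$. ■

### 3.4 The lower bound

Let $\lambda=\lfloor\log_2T\rfloor+1$ and $\sigma=1/(16\lambda)$. Let $\rho(t)$ be $t$ with its lowest nonzero bit cleared. Define $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$ variables. Each $W_t$ is a sum of at most $\lambda$ of the $\xi$'s, and each round lies in at most $\lambda$ of the intervals $(\rho(t),t]$ [DDKP14, Lemma 2].

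The *age* of a round is the number of immediately preceding rounds spent on the same expert. We count the age as infinite until the first switch.

Fix $\tau\ge1$, $\varepsilon\in(0,\frac18]$, and a nonincreasing function $\kappa:\{0,\dots,\tau-1\}\to[0,\frac18]$ with sum $\bar\kappa$. The loss in round $t$ is $\frac12+W_t$ plus an offset, clipped to $[0,1]$. The offsets are as follows.

- In *world 0*, expert 1 has offset $0$. Every other expert has offset $\varepsilon+\kappa(a)$ at age $a<\tau$, and $\varepsilon$ afterward.
- *World $i$*, for $i\ge2$, is the same, except that expert $i$ has offset $-\varepsilon$ at ages $\tau$ and above.

Each value of $W$ gives a deterministic environment. In it, $y_t-\ell_t(x_t)$ lies in $[0,\kappa(a)+2\varepsilon]$ at age $a<\tau$ and is zero afterward. So the lower bound needs only environments in which starting cold never helps.

**Lemma 4** *Suppose an algorithm's regret to expert 1 in world 0, averaged over $W$, is at most $U$, where*
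$$1\le U\le\frac{\varepsilon T}{16}\qquad\text{and}\qquad\varepsilon^2\lambda^3\Bigl(1+\frac U{n(\varepsilon\tau+\bar\kappa)}\Bigr)\le2^{-15}. \tag{10}$$
*Then for some $i\ge2$ and some value of $W$, its regret to expert $i$ in world $i$ is at least $\varepsilon T/8$.*

**Proof.** Clipping occurs only if some $|W_t|$ exceeds $\frac14$. This has probability at most $2Te^{-8\lambda}\le1/T$. Call the regret computed from the offsets alone the *ideal* regret. For the benchmarks in the statement, the ideal regret is at most $T$ and the actual regret is nonnegative. So the expected ideal regret exceeds the expected actual regret by at most 1.

In world 0, some expert $i\ge2$ therefore accounts for at most $2U/(n-1)\le4U/n$ of the expected ideal regret. Let $T_i$ be the number of rounds spent on $i$. Let $J$ be the number of runs on $i$ that reach age $\tau$, not counting a run that starts in round 1. Each round on $i$ costs at least $\varepsilon$, and each such run costs at least $\varepsilon\tau+\bar\kappa$. Hence, in world 0,
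$$\Pr[T_i>T/2]\le\frac14,\qquad\mathbf EJ\le\frac{4U}{n(\varepsilon\tau+\bar\kappa)} .$$

Now reveal the unclipped losses to the algorithm. Let $\delta_t$ indicate that round $t$ is spent on $i$ at age at least $\tau$, with $\delta_0=0$. Given the past, the unclipped loss in round $t$ is Gaussian with variance $\sigma^2$. Its means in worlds 0 and $i$ differ by $2\varepsilon(\delta_t-\delta_{\rho(t)})$.

The sequence $\delta$ changes value at most $2(1+J)$ times, and each change affects at most $\lambda$ of these differences. By the chain rule and (10), the relative entropy of world 0 with respect to world $i$ is at most
$$\frac{2\varepsilon^2}{\sigma^2}\cdot2\lambda(1+\mathbf EJ)=1024\,\varepsilon^2\lambda^3(1+\mathbf EJ)\le\frac18 .$$

By Pinsker's inequality, $\Pr[T_i>T/2]\le\frac12$ in world $i$. There, every round spent away from $i$ has ideal regret at least $\varepsilon$. The regret, averaged over $W$, is thus at least $\varepsilon T/4-1\ge\varepsilon T/8$. ■

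**Proof of Theorem 2.** We have $R_\gamma\ge R_0\ge\sqrt{nT}/20$. So $S=\max\{R_\gamma,R\}$ is at most $20R_\gamma$, and in particular $R_\gamma=\Omega(R)$.

Assume $G=G(\gamma,R)>0$, and set
$$\Delta=\tfrac13\min\{1,G/T\},\qquad\varepsilon=2^{-17}\Delta/\lambda^3 .$$
It suffices to show $S>\varepsilon T/16$. Suppose not.

Let $\tau$ be the least integer with $\gamma(\tau)<\Delta$. The expression minimized in $G$ is at least $3\Delta T$ at this $\tau$. So one of the following cases holds, and in both $\tau\ge1$.

*Case 1: $n\tau/R\ge\Delta$.* Take $\kappa=0$. World 0 is then oblivious, so we may take $U=R$. The second expression in (10) is at most $\varepsilon^2\lambda^3+\varepsilon\lambda^3/\Delta\le2^{-15}$.

*Case 2: $n\Gamma(\tau)\ge\Delta^3T$.* Take $\kappa=\gamma/8$. World 0 obeys $\gamma$, so we may take $U=S$. The second expression in (10) is at most $\varepsilon^2\lambda^3+\varepsilon^3\lambda^3/(2\Delta^3)\le2^{-15}$.

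In both cases $\kappa(a)+2\varepsilon\le\gamma(a)$ for $a<\tau$, because $\gamma(a)\ge\Delta$ there. So every world obeys $\gamma$, and Lemma 4 gives $R_\gamma\ge\varepsilon T/8>S$, a contradiction. ■

### 3.5 When only one expert warms up

Theorem 1 assumes that every expert eventually shows its true loss. We may instead want our regret to each expert to depend on that expert's curve alone, with the others behaving arbitrarily. The trade-off is then governed by
$$H(\gamma,R)=\min_\tau\Bigl[T\gamma(\tau)+T\sqrt{n\Gamma(\tau)/R}\Bigr].$$

**Theorem 3** *(a) For each $R\in[\sqrt{nT},T]$ there is an algorithm that, in every environment and for every $\gamma$, has regret $O(R+H(\gamma,R)\log^3T)$ to every expert obeying $\gamma$.*

*(b) Take any algorithm. Let $R'_\gamma$ be its worst-case regret to an expert obeying $\gamma$, over all environments, and let $R=\max\{R'_0,\sqrt{nT}\}$. Then for every $\gamma$,*
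$$R'_\gamma=\Omega\bigl(R+\min\{T,H(\gamma,R)\}/\log^3T\bigr).$$

**Proof.** (a) We modify Takeover so that the environment cannot tell trials from probes. The parameters are unchanged, but level $k$ now acts once per slot, and $I$ denotes a slot.

A ruling level claims every slot. It gives the loss $Y/(2s)$ to a learner with horizon $T'/s$.

A challenging level holds a trial with probability $w$, makes a probe with probability $(1-w)/m$, and otherwise claims nothing. Trials and probes both claim the whole slot, for an expert drawn from the learner's current distribution. Set $z=0$ in a trial and $z=1/(1-w)$ otherwise. Set $X=mY$ in a probe and $X=0$ otherwise. The wealth update uses $g=z(Y-X)$. Only probes count as rounds of the learner, which receives the loss $zY/(2s)$ and is restarted after every $N$ probes. Weights and takeovers are as before.

Suppose $i^*$ obeys $\gamma$, and now call level $k$ valid if $\Gamma(s_k)\le\Delta_ks_k$. Again level $K$ is valid, and validity passes upward. At a valid level, by (2), following $i^*$ for a slot has weighted error at most $4\Gamma(s)\le4\Delta s$. These errors total at most $12\Delta T$.

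Given $\mathcal F_I$, let $A_I$ be the expectation of $Y-L(i^*)$ when the slot is claimed. Let $D_I$ be its expectation when there is no trial. In place of (5), (6), and (8) we have the following identities, all conditioned on $\mathcal F_I$:
$$\mathbf Eg=D_I-A_I,\qquad\mathbf E[Y-L(i^*)]=D_I-w\,\mathbf Eg,$$
$$D_I=\mathbf E\sum_{t\in I}\omega^{k-1}_t\bigl(y_t-\ell_t(i^*)\bigr)+A_I/m .$$

The expected number of probes is at most $N$, so the expected number of learners started while challenging is at most 2. Each slot contributes at least $(A_I-4\Delta s)/(2P)$ to their expected regret. Fact 1 therefore gives
$$\mathbf E\sum_IA_I\le8P\sqrt{2nN}+12\Delta T\le32\Delta T .$$
The ruling slots cost at most $4s\sqrt{2nT'/s}+12\Delta T\le22\Delta T$. So Lemma 2 still holds.

Also $|g|\le2P$ and $\mathbf Eg^2\le4s^2+4P^2/m\le8sP$. Hence $|\eta g|\le\frac12$ and $\mathbf E\sum_I(\eta g)^2\le1$, which is all that the proof of Lemma 3 needs from (4). That proof now gives Lemma 3 without the term $N_k\Gamma(s_k)$.

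Finally, suppose $\Delta_kT\ge4\Lambda H(\gamma,R)$, and let $\tau$ attain the minimum in $H$. Then $\gamma(\tau)\le\Delta_k/4$, and by (9),
$$\Gamma(\tau)\le\frac{\Delta_k^2R}{16\Lambda^2n}\le\frac{\Delta_ks_k}{16}.$$
So $\Gamma(s_k)\le\Gamma(\tau)+s_k\gamma(\tau)\le\Delta_ks_k$, and level $k$ is valid. We conclude as in the proof of Theorem 1.

(b) As before, $R\le20R'_\gamma$. Assume $H=H(\gamma,R)>0$, and set $\Delta=\frac12\min\{1,H/T\}$ and $\varepsilon=2^{-17}\Delta/\lambda^3$. If $R>\varepsilon T/16$, we are done.

Otherwise let $\tau$ be the least integer with $\gamma(\tau)<\Delta$, so that $n\Gamma(\tau)/R\ge\Delta^2$. Take $\kappa=\gamma/8$. Expert 1 obeys the zero curve in world 0, so we may take $U=R$. The second expression in (10) is at most $9\varepsilon^2\lambda^3/\Delta^2\le2^{-15}$. Expert $i$ obeys $\gamma$ in world $i$, so Lemma 4 gives $R'_\gamma\ge\varepsilon T/8$. ■

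### 3.6 Startup costs versus switching costs

We can now compare the two problems that Burch distinguished.

**Theorem 4** *Let $1\le d\le T/n$, and consider environments with budget $d$.*

*(a) If $d$ is known, the optimal worst-case regret is $\Theta((nd)^{1/3}T^{2/3})$.*

*(b) Every algorithm, with $R$ defined as in Theorem 2, has worst-case regret*
$$\Omega\bigl(R+T\min\{1,\sqrt{nd/R}\}/\log^3T\bigr).$$
*Without knowing $d$,* Takeover *has regret $\tilde O(R+T\sqrt{nd/R})$.*

**Remark.** Take $d=1$ and $n$ fixed. When the cost is known, a switching cost gives regret of order $(T/\log T)^{2/3}$ [Gan26], while a startup budget gives $T^{2/3}$. The gap becomes polynomial if we must also keep regret $\tilde O(\sqrt T)$ when the cost is absent. A switching fee hidden in the losses then gives $\tilde\Theta(T^{2/3})$, while a startup budget gives $\tilde\Theta(T^{3/4})$.

**Pro of.** (a) The upper bound is the batching of [ADT12]. Running the learner on batches of length $B=\lceil d^{2/3}(T/n)^{1/3}\rceil$ gives regret $O(\sqrt{nBT}+dT/B)$.

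For the lower bound, set $\varepsilon=\frac14(nd/T)^{1/3}$ and $B=\lfloor d/(2\varepsilon)\rfloor$. Use $N=\lfloor T/B\rfloor$ blocks of length $B$, with zero loss in any remaining rounds. Then $NB\ge T/2$ and $\varepsilon^2N/n\le1/16$.

Pick a good expert uniformly at random. For each block, draw an independent uniform $u\in[0,1]$. In that block the good expert has value $u^{1+\varepsilon}\in[u-\varepsilon,u]$, and all others have value $u$.

Let $v$ be the value of the expert followed in the block's first round. The loss is $v$ until the first switch inside the block, and $\min\{1,v+\varepsilon\}$ from then to the end of the block. A run has excess loss only in its first block, and at most $2\varepsilon$ per round. So the budget holds.

The algorithm learns only $v$ from each block and pays at least $Bv$. The relative entropy of the law of $u$ with respect to that of $u^{1+\varepsilon}$ is $\ln(1+\varepsilon)-\varepsilon/(1+\varepsilon)\le\varepsilon^2/2$. Compare with the environment that has no good expert, as in [ACFS02]. By Pinsker's inequality and concavity, the expected number of blocks begun on the good expert is at most
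$$N/n+N\sqrt{\varepsilon^2N/(4n)}\le5N/8 .$$
Each other block has expected regret at least $B\bigl(\frac12-\frac1{2+\varepsilon}\bigr)\ge B\varepsilon/6$. The total is at least $\varepsilon T/32$.

(b) Let $\tau=\lceil\sqrt{dR/n}\rceil$. For the lower bound, take $\Delta=\min\{1,d/\tau\}$. This is at most $n\tau/R$ and at least $\frac12\min\{1,\sqrt{nd/R}\}$. Case 1 in the proof of Theorem 2 applies, and its environments have budget $2\varepsilon\tau\le d$.

For the upper bound, apply Theorem 1 to $\gamma(a)=\min\{1,d/(a+1)\}$. Evaluating $G$ at the same $\tau$ gives
$$G=\tilde O\bigl(T\sqrt{nd/R}+(nd)^{1/3}T^{2/3}\bigr).$$
The last term equals $R^{1/3}\bigl(T\sqrt{nd/R}\bigr)^{2/3}$, so it is at most $R+T\sqrt{nd/R}$. ■

## 4 Remaining problems

Theorems 1 and 2 are a factor of $\log^6T$ apart. Closing this gap will require a finer quantity than $G$, since logarithms already enter the exact answer for known switching costs [Gan26].

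Our bounds are also in expectation, and they are stated in terms of the horizon. For combining competitive algorithms, it would be more useful to have the same trade-off in terms of the best expert's total loss.
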